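\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\jap}{\langle y\rangle}

\title{\bf From many inputs to few via local feedback:\\
Heymann's lemma for systems with several space variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Heymann's lemma, state feedback can eliminate all but one of the inputs of a reachable one-dimensional (1D) system without destroying reachability. We study this question for state-space systems with one time variable and $d$ space variables. The system, the feedback and the steering inputs are required to be local, that is, polynomial in the spatial shifts. Inputs are eliminated by assigning them a static feedback law after an invertible local change of the input variables. A general position argument leaves $d+1$ inputs. We prove that $d$ inputs always suffice for complex coefficients. For real coefficients, we prove that $d$ inputs suffice for all reachable systems with $n$ states if and only if $n$ is odd or $d$ is even. Consequently, for every $d\geqslant1$, the number of inputs that a real system must keep is exactly $2\lceil d/2\rceil$ in the worst case.
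\end{abstract}

\section{INTRODUCTION}

This paper deals with discrete linear systems that evolve in one time variable and $d$ space variables. They are described by
\begin{equation}\label{eq:sys}
\sigma_t x=Ax+Bu,
\end{equation}
where $\sigma_t$ is the time shift, $x$ has $n$ components, $u$ has $m$ components, and the entries of $A$ and $B$ are polynomials in the $d$ spatial shifts. The case $d=1$ gives 2D systems. Bharti and Pal \cite{BP} recently analysed 2D systems through their restrictions to vertical strips, which they describe over the ring of spatial operators. They obtained a test for time-controllability \cite{BV} of scalar autonomous systems, and named general systems as the next step. For \eqref{eq:sys}, the same viewpoint leads to \emph{reachability} over the ring of spatial operators: any state can be steered to any other across a strip of width $n$, by an input whose value at each site is computed from finitely many neighbouring sites. A reachable system is, in particular, time-controllable. We ask how many of its inputs are needed for this property once local feedback is allowed.

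For $d=0$ the answer is one, by Heymann's lemma \cite{Hey}. For $d=1$, Bumby, Sontag, Sussmann and Vasconcelos \cite{BSSV} showed that one input is not always enough for real coefficients. The conjecture that it is enough for complex coefficients goes back to the same paper; see \cite{SS,Sch} for partial results and \cite{BKS} for dynamic feedback. For $d\geqslant2$, one input is not always enough over any field \cite{Tan}. Versions of the lemma for continuous families are given in \cite{SW}. In the positive direction, Serre's general position argument \cite{Ser}, applied to the vector bundle that Martin and Hermann \cite{MH} attach to a system, shows that $d+1$ inputs suffice.

We determine exactly when this bound can be lowered for real systems. The answer depends on parity: $d$ inputs suffice when $n$ is odd or $d$ is even, and an explicit system needs $d+1$ inputs in every other case. This gives the sharp worst-case number $2\lceil d/2\rceil$ in all dimensions. For instance, a real system on a plane can always be driven by two inputs, although a real system on a line may already need two. For complex systems we show that $d$ inputs always suffice.

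The main work is for $d\geqslant2$. There, one has to find a section without zeros of a bundle whose rank equals the dimension of its base. For affine bases, this is the subject of Murthy's theorem \cite{Mur} and its real counterpart \cite{BDM}. Those results do not apply here, since a static feedback law is a section over a base that is not affine. We do borrow Murthy's idea of exploiting the divisibility of zero cycles. We collect the zeros in groups of $n$, turn each group into a zero along a whole projective line, and push that line to infinity. The last step needs a refinement of the case $d=1$, which we prove by a fibration argument of the kind used for strong approximation \cite{CX}.

Section~\ref{sec:pre} contains the preliminaries and the main theorem. Section~\ref{sec:line} treats one space variable. Section~\ref{sec:fibre} removes the zeros when $d\geqslant2$. Section~\ref{sec:real} settles the real case and completes the proof.

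\paragraph{Notation.}
The field $\F$ is $\R$ or $\C$, and $R=\F[y_1,\dots,y_d]$, where $y_i$ acts as the shift in the $i$-th space direction. We put $X=\operatorname{Spec}R$ and $\jap=1+\sum y_i^2$. The projection $X\times\PP^1\to X$ is denoted by $\pi$, and \emph{fibre} means a fibre of $\pi$. Zeros include complex zeros; a \emph{real zero} is one in $\R^d\times\PP^1(\R)$. Sections of a bundle are \emph{independent} if they are linearly independent at every point. A \emph{general} choice is one outside a proper Zariski closed set. A general vector can be taken real and arbitrarily small.

\section{Preliminaries}\label{sec:pre}

Let $A\in R^{n\times n}$ and $B\in R^{n\times m}$, with $n,d\geqslant1$. The pair $(A,B)$ is \emph{reachable} if $[B\ AB\ \cdots\ A^{n-1}B]$ has a right inverse over $R$. By the Nullstellensatz and the Hautus test, this holds if and only if
\[
M=[\,\lambda I-\mu A,\ \ -\mu B\,]
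\]
has rank $n$ at every complex point $(y,\lambda:\mu)$ of $X\times\PP^1$.

\begin{definition}\label{def:red}
A reachable pair \emph{reduces to $r$ inputs} if there exist $F\in R^{m\times n}$ and a left invertible $G\in R^{m\times r'}$, with $r'\leqslant r$, such that $(A+BF,BG)$ is reachable.
\end{definition}

Finitely generated projective $R$-modules are free, by the Quillen--Suslin theorem \cite{Lam}. Thus $G$ is part of an invertible matrix. The law $u=Fx+Gv$ therefore says that, after an invertible change of the input variables, $m-r'$ of them are determined by the state. For $r=1$, left invertibility of $G$ is automatic. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n,d\geqslant1$. Reduction is understood as in Definition~\ref{def:red}.
\begin{itemize}
\item[(i)] For $\F=\C$, every reachable pair reduces to $d$ inputs.
\item[(ii)] For $\F=\R$, every reachable pair with $n$ states reduces to $d$ inputs if and only if $n$ is odd or $d$ is even.
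\item[(iii)] For $\F=\R$, the least $r$ such that all reachable pairs, with any number of states, reduce to $r$ inputs is $2\lceil d/2\rceil$.
\end{itemize}
\end{theorem}

Put $N=n+m$. Following \cite{MH}, a reachable pair defines a vector bundle $V$ of rank $m$ on $X\times\PP^1$ by
\[
0\longrightarrow\OO(-1)^n\xrightarrow{\ \xi\mapsto\xi M\ }\OO^N\longrightarrow V\longrightarrow0 .
\]
We have $\det V=\OO(n)$ and $H^0(V)=R^{1\times N}$, and the constant sections generate $V$. A section $(p,q)$ is the linear form $px+qu$. It vanishes at a point exactly when it annihilates $\ker M$ there. The restriction of $V$ to the fibre over $y$ is $V_y=\bigoplus\OO(k_i)$, with $k_i\geqslant0$ and $\sum k_i=n$. Since $H^0(V_y^*)=\ker B(y)$, the number of positive $k_i$ is $\rho(y)=\operatorname{rank}B(y)\geqslant1$.

\begin{proposition}\label{prop:dict}
For $0\leqslant k<m$, a reachable pair reduces to $m-k$ inputs if and only if $V$ has $k$ independent sections. The quotient of $V$ by such sections is the bundle of the reduced pair. Every reachable pair reduces to $d+1$ inputs.
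\end{proposition}

\begin{proof}
Write $k$ sections as a matrix $[P\ Q]$. They are independent along $\mu=0$ exactly when $Q$ is right invertible. By the Quillen--Suslin theorem, the laws $Px+Qu=0$ with $Q$ right invertible are the same as the laws $u=Fx+Gv$ with $G\in R^{m\times(m-k)}$ left invertible. The restriction of $M$ to the solutions of such a law is the matrix $M$ of $(A+BF,BG)$. It has rank $n$ at a point exactly when the sections are independent there. This gives the first two claims. If $m>d+1=\dim(X\times\PP^1)$, a general constant section has no zero, and we can iterate.
\end{proof}

Let $Y=\{y:\rho(y)=1\}$, a closed subset of $X$. If $Y=X$, then $\operatorname{im}B$ is a direct summand of rank one. An invertible change of inputs then gives $B=[b\ 0]$, and the pair reduces to one input.

We also use the following growth estimate \cite[Section 2.6]{BCR}. A positive continuous semialgebraic function on a closed semialgebraic subset of $\R^d\times\PP^1(\R)$ is bounded below by $c\jap^{-\nu}$ for some $c,\nu>0$. Give $V$ the metric induced from $\OO^N$. The estimate then yields:
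\begin{itemize}
\item[(P)] If sections $s_i$ are independent at all real points over a closed semialgebraic set $E\subseteq\R^d$, so are $\jap^\nu s_i+s_i'$, for large $\nu$ and all small constant sections $s_i'$.
\end{itemize}

\section{Reduction to one input for one space variable}\label{sec:line}

In this section $d=1$. We construct a single-input reduction whose value at $y=0$ is prescribed, as Section~\ref{sec:fibre} will require.

\begin{lemma}\label{lem:line}
Let $d=1$ and $m\geqslant2$. Suppose that $\F=\C$ or that $n$ is odd. Then any $m-1$ independent sections of $V_0$ are the values at $y=0$ of $m-1$ independent sections of $V$.
\end{lemma}

\begin{proof}
Let $v$ be the first given section. If $m\geqslant3$, then $v+yv'$ has no zero for a general constant $v'$. Apply induction to the quotient by this section, lift the result, and correct the values at $0$ by constant multiples of $v+yv'$. So let $m=2$. If $Y=X$, take $B=[b\ 0]$. A section of $V_y$ then has no zero exactly when its last entry is nonzero, so $v$ can be extended as a constant. Assume from now on that $B$ has rank two over $K=\F(y)$.

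\textbf{Step 1: a determinant equation.}
For $u=(u_0,\dots,u_{n-1})\in R^{2n}$, put $x_0=0$, $x_{i+1}=Ax_i+Bu_i$ and
\[
\mathcal D(u)=\det[x_1\ \cdots\ x_n].
\]
This is a form of degree $n$ in $u$. If $\mathcal D(u)=1$ and $Fx_i=u_i$ for $1\leqslant i<n$, then $x_i=(A+BF)^{i-1}Bu_0$, so $(A+BF,Bu_0)$ is reachable. Conversely, the impulse response of a single-input reduction over a field has $\mathcal D\neq0$.

Let $(F_0,G_0)$ be the reduction at $y=0$ defined by $v$, and let $u^0$ be its impulse response. It suffices to solve $\mathcal D(u)=1$ with $u(0)$ proportional to $u^0$. Indeed, setting $Fx_n=F_0x_n$ then gives $F(0)=F_0$, and the section belonging to $(F,u_0)$ equals a nonzero multiple of $v$ at $y=0$.

\textbf{Step 2: coordinates.}
Over $K$ the pair has a Brunovsk\'y form, with indices $a\geqslant b\geqslant1$ and $a+b=n$. Put $e=a-b$. Let $f=\sum f_iz^i$ and $g=\sum g_iz^i$, taken modulo $z^n$, be the two input sequences of the Brunovsk\'y form. The map $u\mapsto(f,g)$ is a $K$-linear bijection. Up to a factor in $K^*$, $\mathcal D(u)$ is the determinant of the coefficients of $f,\dots,z^{a-1}f,g,\dots,z^{b-1}g$.

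Let $h_l$ be the coefficient of $z^{e+1+l}$ in $g/f$, and put
\[
\Delta_j=f_0^{\,e+2j}\det(h_{k+l})_{0\leqslant k,l<j},\qquad 0\leqslant j\leqslant b .
\]
Division by $f$ shows that $\pm\Delta_j$ is the determinant of the coefficients of $f,\dots,z^{e+j-1}f,g,\dots,z^{j-1}g$ modulo $z^{e+2j}$. Hence $\Delta_j$ is a polynomial over $\mathbb Z$, and $\mathcal D=c\Delta_b$ with $c\in K^*$. With $i_j=e+2j-1$, we have
\begin{equation}\label{eq:tri}
\Delta_j=\Delta_{j-1}\,(f_0g_{i_j}-g_0f_{i_j})+(\text{terms in coefficients of index}<i_j),\qquad j\geqslant1 .
\end{equation}
Let $w$ list all coefficients other than $f_0,g_{i_1},\dots,g_{i_b}$. By \eqref{eq:tri}, the equations
\begin{equation}\label{eq:fib}
f_0=t,\qquad\Delta_j=\delta_j\quad(1\leqslant j\leqslant b),
\end{equation}
with nonzero right-hand sides, have exactly one solution for each $w$. It is a polynomial over $\mathbb Z$ in $w$, $t^{\pm1}$ and the $\delta_j^{\pm1}$. We write $\delta_0=t^e$.

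\textbf{Step 3: choice of $t$ and the $\delta_j$.}
Let $R_\pp$ denote the completion at a prime $\pp$. By the hypothesis and Hensel's lemma, every unit of $R_\pp$ has an $n$-th root. Let $S$ be a finite set of primes, containing $(y)$, outside which $c$ and the map $u\mapsto(f,g)$ are integral and invertible. For $\pp\in S$, Heymann's lemma over $R/\pp$ gives $u_\pp\in R_\pp^{2n}$ with $\mathcal D(u_\pp)$ a unit; at $(y)$ we use $u^0$. Perturb $u_\pp$ within its residue class so that $f_0\Delta_1\cdots\Delta_b\neq0$, and rescale it so that $\mathcal D(u_\pp)=1$.

Put $\delta_b=1/c$. By the Chinese remainder theorem, choose $\delta_{b-1},\dots,\delta_1,t\in K^*$, in this order, with the following properties.
\begin{itemize}
\item At each $\pp\in S$, they are close to the values of $\Delta_{b-1},\dots,\Delta_1,f_0$ at $u_\pp$.
\item Outside $S$, they are integral and pairwise coprime.
\item If $\pp\notin S$ divides $\delta_j$, then $\delta_{j-1}\equiv-\delta_{j+1}\pmod\pp$ when $j\geqslant2$, and $t\equiv-\delta_2\pmod\pp$ when $j=1$.
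\end{itemize}
At a prime $\pp\notin S$ dividing $\delta_j$, with $j\geqslant1$, the unit $-\delta_{j-1}\delta_{j+1}$ is then a square in $R_\pp$. For $j=1$ it is congruent to $(-\delta_2)^{e+1}$, and we use that $\F=\C$ or that $e\equiv n\pmod2$ is odd.

\textbf{Step 4: local solutions.}
We show that \eqref{eq:fib} has a solution over $R_\pp$ for every $\pp\notin S$.

If $\pp$ divides $t$, start with $f=t+z$ and $g=(-1)^{e+1}\delta_1$, which gives $\Delta_1=\delta_1$. For $j\geqslant2$, solve \eqref{eq:tri} for $f_{i_j}$, whose coefficient $-g_0\delta_{j-1}$ is a unit.

Otherwise take $f=t$. We need a Hankel matrix $(h_{k+l})$ over $R_\pp$ with leading minors $\eta_k=\delta_k/t^{e+2k}$. When $\eta_{k-1}$ is a unit, the $k$-th minor can be fixed by the choice of $h_{2k-2}$. At most one $\eta_j$ is not a unit, and then $1\leqslant j<b$. By Sylvester's identity, the next minor, multiplied by $\eta_{j-1}$, equals $\eta_jP-Q^2$. Here $P-\eta_{j-1}h_{2j}$ and $Q-\eta_{j-1}h_{2j-1}$ depend only on $h_0,\dots,h_{2j-2}$. Choose $h_{2j-1}$ and $h_{2j}$ so that $P=0$ and $Q^2=-\eta_{j-1}\eta_{j+1}$. Step 3 provides the square root.

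\textbf{Step 5: a global solution.}
Choose $w$ over $K$, integral outside $S$, as follows. At $\pp\in S$, it is close to the $w$-part of $u_\pp$. At each of the finitely many other primes dividing $t\delta_1\cdots\delta_{b-1}$, it is close to the $w$-part of the solution from Step 4. By continuity, the resulting solution $u$ of \eqref{eq:fib} is integral at all these primes, and $u(0)$ is proportional to $u^0$. At the remaining primes it is integral by Step 2. Hence $u\in R^{2n}$ and $\mathcal D(u)=1$.
\end{proof}

\section{Reduction from $d+1$ to $d$ inputs using fibre zeros}\label{sec:fibre}

In this section $d\geqslant2$, $m=d+1$ and $Y\neq X$; in particular, $n\geqslant2$. We prove the following theorem. It shows that the only possible obstruction is at the real points.

\begin{theorem}\label{thm:zeros}
Let $d\geqslant2$, $m=d+1$ and $Y\neq X$. Suppose that $\F=\C$, or that $n$ is odd, or that $V$ has a section without real zeros. Then $V$ has a section without zeros.
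\end{theorem}

Call a closed point \emph{admissible} if its residue field is $\C$ or $n$ is odd. Every element of its residue field then has an $n$-th root. We begin by putting two sections in general position.

\begin{lemma}\label{lem:pencil}
Let $s$ and $\psi$ be obtained from two given sections by adding general constant sections. Then:
\begin{itemize}
\item[(i)] Each of $s$ and $\psi$ has a finite reduced zero scheme, and they have no common zero.
\item[(ii)] The scheme $C=\{s\wedge\psi=0\}$ is a smooth curve, possibly empty.
\item[(iii)] There is a finite set $\Sigma\subset X$ such that $\pi|_C$ is a closed immersion over $X\setminus\Sigma$. All zeros of $\psi$, and no zeros of $s$, lie over $\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal I$ consist of the tuples $(z,[\kappa],s',\psi')$, where $z\in X\times\PP^1$, $[\kappa]\in\PP^1$, and $s',\psi'$ are the added constants, such that $\kappa_1s+\kappa_2\psi$ vanishes at $z$. This is an affine bundle over $X\times\PP^1\times\PP^1$. It is smooth and irreducible of dimension $2N+1$. Its part $\mathcal I_0$ with $[\kappa]=[1:0]$ is smooth and irreducible of dimension $2N$. Generic smoothness of the projections to $(s',\psi')$, and a dimension count for common zeros, give (i) and (ii).

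Call a tuple good if the scheme-theoretic intersection of $C$ with the fibre through $z$ is one reduced point. This is an open condition, and $\mathcal I_0$ contains a good tuple. To see this, take $y\notin Y$. Then $V_y(-1)$ has a section $s_1$ without zeros, and $V_y/\OO(1)s_1$, of rank $d\geqslant2$, has a section without zeros. Let $\psi(y)$ lift the latter, and let $s(y)=\ell s_1$ with $\ell$ a linear form.

So, for general $(s',\psi')$, only finitely many tuples are bad, and none of these is in $\mathcal I_0$. Let $\Sigma$ be the image in $X$ of the bad tuples and of the zeros of $\psi$.
\end{proof}

Let $y^0$ be a closed point of $X$, with maximal ideal $(t_1,\dots,t_d)$. We say that $s$ has a \emph{fibre zero} at $y^0$ if $s=\sum t_iw_i$, where $w_1(y^0),\dots,w_d(y^0)$ are independent sections of $V_{y^0}$. This property depends only on $s$ modulo the square of the maximal ideal.

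\begin{lemma}\label{lem:collect}
Under the hypotheses of Theorem~\ref{thm:zeros}, $V$ has a section all of whose zeros are fibre zeros, at finitely many admissible points of $X$.
\end{lemma}

\begin{proof}
Take $s,\psi,C,\Sigma$ as in Lemma~\ref{lem:pencil}. If $\F=\R$ and $n$ is even, use (P) to choose $s$ without real zeros. Replacing $s$ by $s+\theta\psi$, with $\theta\in R$, does not change $C$.

\textbf{Step 1: making every zero $n$-fold.}
Let $C'$ be the union of the components of $C$ that are not fibres. It is finite over $X$, hence affine. On $C'$ we have $s=\tau\psi$, where the rational function $\tau$ has zero divisor $Z=\{s=0\}$ and has all its poles over $\Sigma$. The cokernel of $R\to\OO(C')$ is supported on $\Sigma$. So there is an ideal $\mm\subseteq\OO(C')$, whose zeros are the points over $\Sigma$, such that every element of $\mm\tau$ is the restriction of a polynomial vanishing on $\Sigma$.

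Let $\operatorname{Pic}(C',\mm)$ be the group of divisors prime to $\mm$, modulo divisors of functions $f\equiv1\pmod\mm$. We claim that $Z$ is equivalent in this group to $nD$, where $D$ is effective, reduced, and consists of admissible points.

Over $\C$ the group is an extension of $\operatorname{Pic}(C')$ by a quotient of $(\OO(C')/\mm)^*$. The first is a quotient of a Jacobian, so both are divisible, and so is the extension. A class is a line bundle trivialised modulo $\mm$. Since $C'$ is affine, Bertini's theorem gives a section congruent to $1$ with reduced zero divisor. This proves the claim for $\F=\C$.

Over $\R$, twice any class is a norm from the complexified curve, and is therefore divisible. For odd $n$, the group is thus $n$-divisible, and the same argument applies. For even $n$, write $Z=Z_1+\bar Z_1$ and solve $Z_1\sim nD_1$ on the complexified curve. A generic section as above vanishes at no real point and at no pair of conjugate points. Indeed, these events impose two and four real conditions on sets of real dimension one and two, respectively. Then $D=D_1+\bar D_1$ proves the claim.

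Choose $f\equiv1\pmod\mm$ with divisor $nD-Z$. Then $(f-1)\tau\in\mm\tau$ extends to some $\theta\in R$ vanishing on $\Sigma$. Replace $s$ by $s+\theta\psi$. This leaves $s$ unchanged over $\Sigma$, and gives $s=\tau'\psi$ on $C'$, with $\tau'=f\tau$. The zero scheme of $s$ is now $nD\subset C$.

\textbf{Step 2: a map to $\OO(n)$ on each fibre that contains a zero.}
Let $z\in D$ and $y^0=\pi(z)$. The fibre over $y^0$ meets $C$ only in the reduced point $z$. So $s(y^0)=\ell s_1$, where $\ell$ is a linear form vanishing at $z$, and $s_1$ and $\psi$ are independent on this fibre. The bundle $W=V_{y^0}/\OO(1)s_1$ is globally generated, of rank $d$ and degree $n-1$.

Take $d-1$ general sections of $W$. They are independent, and together with $\psi$ they span $W$ at $z$. The quotient by them is $\OO(n-1)$. Lift $\ell^{n-1}$ to a further section of $W$, and subtract a combination of the others so that it vanishes at $z$. Lift these $d$ sections to $V_{y^0}$, choosing the last lift to be a nonzero multiple of $s_1$ at $z$. The lifts are independent. Hence the quotient by them is a surjection
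\[
\varphi_0:V_{y^0}\to\OO(n),\qquad\ker\varphi_0\cong\OO^d,\qquad\varphi_0(s_1)=\ell^{n-1},\qquad\varphi_0(\psi)(z)\neq0 .
\]

The differential $ds$ at $z$ vanishes on $T_zC$, because $n\geqslant2$. Modulo $\psi$ it is surjective, because $C$ is smooth. Its image is thus a hyperplane complementary to $\psi(z)$. The covector $\varphi_0\circ ds$ vanishes on $T_zC$ and along the fibre. We can therefore cancel it by adding $\theta'\psi$ to $s$, where $\theta'$ vanishes on $\pi(C)\cup\Sigma$ and has a suitable differential at $y^0$. Do this at all points of $D$ at once. Nothing established above is changed, and now $\operatorname{im}ds=\ker\varphi_0$ at every $z\in D$.

\textbf{Step 3: extending the map.}
Work over the semilocal ring $\Lambda$ of $X$ at $\pi(D)$. Lift the forms $\ell$ to one linear form $\ell$ over $\Lambda$. Since $C$ is immersed in $X$ at $D$, the derivative of $\ell$ along $C$ at each $z\in D$ can be chosen freely. Taking $n$-th roots in the residue fields, choose it so that
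\begin{equation}\label{eq:norm}
(\ell^n/\tau')(z)=\varphi_0(\psi)(z)\neq0 .
\end{equation}

The form $\ell^n$ lies in the ideal sheaf $\mathcal J$ of $nD$. Since the zeros of $s$ are isolated, its Koszul complex is exact. So the kernel of the surjection $V^*(n)\to\mathcal J(n)$ given by $s$ is a quotient of $\bigwedge^2V^*(n)$. On every fibre, the summands of this bundle have degrees $n-k_i-k_j\geqslant0$. Its $H^1$ over $\Lambda$ therefore vanishes, and so does that of any quotient. Hence there is a map $\varphi_1:V\to\OO(n)$ over $\Lambda$ with $\varphi_1(s)=\ell^n$.

Differentiating this identity shows that $\varphi_1$ annihilates $\operatorname{im}ds$ at $z$. Restricting it to $C$ and using \eqref{eq:norm} shows that $\varphi_1(\psi)=\varphi_0(\psi)$ at $z$. So $\varphi_1$ and $\varphi_0$ agree at $z$. On the fibre, they also agree on $s_1$. Thus $\varphi_0-\varphi_1=\ell\varphi_2$ there, with $\varphi_2\in H^0(W^*(n-1))$. Contraction with $s_1$ gives an exact sequence
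\[
0\to\textstyle\bigwedge^2W^*(n)\to\bigwedge^2V_{y^0}^*(n)\to W^*(n-1)\to0,
\]
whose first term has no $H^1$. So $\varphi_2=\iota_{s_1}\omega$ for a section $\omega$ of the middle term. By the vanishing of $H^1$ above, these sections lift to one section $\omega$ over $\Lambda$. Then $\varphi=\varphi_1+\iota_s\omega$ satisfies $\varphi(s)=\ell^n$, and restricts to $\varphi_0$ over each point of $\pi(D)$.

\textbf{Step 4: producing fibre zeros.}
Choose a neighbourhood $\{h\neq0\}$ of $\pi(D)$, with $h\in R$, over which $\ell$ and $\varphi$ are defined and have no zeros. Since $H^1(\PP^1,\OO)=0$, we may shrink it so that $\ker\varphi$ has a basis of sections $\psi_1,\dots,\psi_d$. On the divisor $\{\ell=0\}$ the section $s$ lies in $\ker\varphi$. Hence
\[
s=v+\sum a_i\psi_i,\qquad a_i\in R[1/h],\qquad v|_{\ell=0}=0,\qquad\varphi(v)=\ell^n .
\]
The scheme $nD\cap\{\ell=0\}$ is $D$, so the $a_i$ generate the ideal of $\pi(D)$.

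For any scalar $t$, the section $tv+\sum a_i\psi_i$ can vanish only where all the $a_i$ vanish. For $t=0$ this is clear. For $t\neq0$, applying $\varphi$ shows that a zero must lie on $\{\ell=0\}$, where $v=0$.

Choose $\chi\in R$ divisible by a high power of $h$, and congruent to $1$ modulo the square of the ideal of $\pi(D)$. Then $s-\chi v$ is a global section. Over $\{h=0\}$ it equals $s$, and has no zero. Over $\{h\neq0\}$ it equals $(1-\chi)v+\sum a_i\psi_i$. So its only zeros are fibre zeros at the points of $\pi(D)$.
\end{proof}

Lemma~\ref{lem:line} now allows us to remove the fibre zeros one at a time.

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
Let $s$ be as in Lemma~\ref{lem:collect}, with a fibre zero at $y^0$, whose residue field is $k$. If $k=\F$, choose affine coordinates with $y^0=0$, and put $t_i=y_i$. Otherwise, choose real affine coordinates with $y^0=(\pm\sqrt{-1},0,\dots,0)$, and put $t_1=y_1^2+1$ and $t_i=y_i$ for $i>1$. In both cases,
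\[
\Gamma=\{t_1=\dots=t_{d-1}=0\}\cong\operatorname{Spec}k[t_d].
\]
For a general direction of the $y_d$-axis, $s$ has no other zeros over $\Gamma$.

Write $s=\sum t_iw_i$. Then $w_d$ has no zero over $\Gamma$. Apply Lemma~\ref{lem:line}, over $k$, to $V|_\Gamma/\OO w_d$. It gives sections $\psi_i=w_i+t_dr_i$, for $i<d$ and with $r_i\in R^{1\times N}$, such that $\psi_1,\dots,\psi_{d-1},w_d$ are independent over $\Gamma$. Put $\psi_d=w_d-\sum_{i<d}t_ir_i$. Then
\[
s=\sum_{i=1}^d t_i\psi_i,
\]
and $\psi_1,\dots,\psi_d$ are independent over a Zariski open set $U\supseteq\Gamma$.

Choose $\chi\in R$ in the square of the ideal of $X\setminus U$, with $\chi=1-t_d$ on $\Gamma$. The functions $t_1,\dots,t_{d-1},t_d+\chi$ have no common zero. So $s+\chi\psi_d$ has no zero over $U$. Over $X\setminus U$ it agrees with $s$ to first order. We have thus removed one fibre zero and kept the others, and induction finishes the proof.
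\end{proof}

\section{Application to real systems: the role of parity}\label{sec:real}

In this section $\F=\R$ and $n$ is even. We show that the real zeros can be avoided when $d$ is even, and then give a system that needs $d+1$ inputs when $d$ is odd.

\begin{lemma}\label{lem:even}
Let $n$ and $d$ be even, $m=d+1$ and $Y\neq X$. Then $V$ has a section without real zeros.
\end{lemma}

\begin{proof}
Over $Y$, the image of $B$ is a line bundle. Locally on $Y$, single-input pole placement gives a unique map $E$ into $\operatorname{im}B$ such that $A+E$ has characteristic polynomial $(\lambda^2+1)^{n/2}$. By uniqueness these maps glue, and the result is the restriction of $BF$ for some $F\in R^{m\times n}$. Given a finite set $\Phi\subset\R^d\setminus Y$, we can assign the same polynomial on $\Phi$ too, by the Chinese remainder theorem. Feedback does not change $V$. So we may assume that $A(y)$ has no real eigenvalue for $y\in Y(\R)\cup\Phi$.

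From the form of $M$, a section $(0,q)$ with $q(y)\neq0$ can have a real zero over $y$ only if
\begin{equation}\label{eq:bad}
A(y)\text{ has a real eigenvalue, and }q(y)\text{ lies in the row space }\Pi(y)\text{ of }B(y).
\end{equation}

\textbf{Case 1: $B$ has generic rank two.}
The matrix $\bigwedge^2B$ has rank one, so it is the product of a polynomial column and a polynomial row $\beta$. For $y\in\R^d\setminus Y$, regard $\beta(y)$ as a skew-symmetric matrix; its image is the plane $\Pi(y)$.

Write $\R^m=\R e_0\oplus\R^d$, and let $J$ be an orthogonal complex structure on $\R^d$. The $J$-invariant planes in $\R^d$ form a family of dimension $d-2$, which has codimension $d$ among all planes in $\R^m$. After a generic constant change of the inputs, the set $\Phi$ of points $y\in\R^d\setminus Y$ where $\Pi(y)$ is such a plane is therefore finite. Use this $\Phi$ above.

Let $\beta'$ be the $\R^d$-block of $\beta$, and put
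\[
v=\beta e_0\in\R^d,\qquad\alpha=\|J\beta'-\beta'J\|^2,\qquad q_0=\alpha e_0+Jv,
\]
with the Frobenius norm. Suppose that $q_0\in\Pi$ at some $y\in\R^d\setminus Y$. If $v\neq0$, then $v$ and $q_0$ span $\Pi$. So $\beta'$ is a multiple of $v\wedge Jv$, which commutes with $J$. This gives $\alpha=0$, hence $\Pi\perp e_0$ and $v=0$, a contradiction. Therefore $v=0$, that is, $\Pi\perp e_0$. Now $q_0=\alpha e_0\in\Pi$ forces $\alpha=0$, so $y\in\Phi$.

Thus $q_0\notin\Pi$ on the closed semialgebraic set where $A$ has a real eigenvalue. By the growth estimate, the same is true of $q=\jap^\nu q_0+q'$, for large $\nu$ and a small constant $q'$. For general $q'$, the $d+1$ components of $q$ have no common zero. By \eqref{eq:bad}, the section $(0,q)$ has no real zero.

\textbf{Case 2: $B$ has generic rank at least three.}
Take $\Phi=\varnothing$. By \eqref{eq:bad}, two independent constant sections of the form $(0,q)$ are independent at all real points over $Y$. By (P), we can therefore choose $s,\psi,C,\Sigma$ as in Lemma~\ref{lem:pencil} such that $C(\R)$ has no point over $Y$.

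\emph{Step 1: general position.}
Call $\kappa_1s+\kappa_2\psi$, for $[\kappa]\in\PP^1$, a member of the pencil. For general added constants, the following hold over $X\setminus Y$:
\begin{itemize}
\item[(a)] no member has two zeros on one fibre;
\item[(b)] no three members have zeros on one fibre.
\end{itemize}
It suffices to check that the offending pairs $(s(y),\psi(y))$ have codimension greater than $d$ where $\rho\geqslant3$, and at least $d$ where $\rho=2$. Since $h^0(V_y(-2))=n-\rho$, the codimension for (a) is at least $N-(n-\rho+2)-1=d+\rho-2$. For (b), two members with zeros already give codimension at least $2d-2$. This leaves only $d=2$, $\rho=3$. There, the three zeros are distinct, since $s$ and $\psi$ have no common zero. They impose three independent conditions on each of the three positive summands of $V_y$, and they depend on six parameters. So the codimension is at least three.

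\emph{Step 2: an orientation.}
Let $L$ be the kernel of $(s,\psi):\OO^2\to V$ on $C$. The normal bundle of $C$ is $L^{-1}\otimes V/\operatorname{im}(s,\psi)$, whose determinant is $L^{1-d}(n)$. Both $C(\R)$ and $\R^d\times\PP^1(\R)$ are orientable, $n$ is even and $1-d$ is odd. Hence $L$ has a continuous generator $\kappa:C(\R)\to\R^2\setminus\{0\}$.

We seek a continuous map $a:\R^d\to\R^2$ with
\begin{equation}\label{eq:half}
\det\bigl(\kappa(z),a(\pi z)\bigr)>0\qquad\text{for all }z\in C(\R).
\end{equation}
Outside a large ball, $C(\R)$ consists of finitely many half-branches, and $\kappa_1\neq0$ on each of them. They are the two sides of the real places of $C$ at infinity. By weak approximation, some rational function has the sign of $\kappa_1$ far out on each half-branch. By Lemma~\ref{lem:pencil}(iii), we can write it as $\theta_1/\theta_2$ with $\theta_1,\theta_2\in R$. Put $\theta=\theta_1\theta_2\jap^\nu$, with $\nu$ large. Then $a=(1,\theta)$ satisfies \eqref{eq:half} for $|y|\geqslant r$, with $r$ large.

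At any point $y$, by (a) and (b), condition \eqref{eq:half} asks $a(y)$ to lie in at most two open half-planes with different boundaries. These intersect. The condition is convex, and it is open because $\pi$ is proper. A partition of unity thus gives $a$, equal to $(1,\theta)$ for $|y|\geqslant r$ after enlarging $r$. The continuous section $a_1s+a_2\psi$ has real zeros only over $\{a=0\}$.

\emph{Step 3: moving the zeros of $a$.}
The set $T=\pi(C(\R))\cup\{|y|\geqslant r\}$ is the exterior of a ball with a finite graph attached. Include the points of $\Sigma$ on this graph among its vertices, and choose an interior point $y^j$ on each edge. Near $y^j$, take smooth coordinates $(t,y'')$ in which the edge is the $t$-axis.

Regard $a$ as complex valued. It has no zero on $T$, and it has a logarithm on $\{|y|\geqslant r\}$. Choose logarithms at the remaining vertices. Along the $j$-th edge, the logarithms at the two ends then differ by some number $k_j$ of turns. Take a continuous complex function $b_j(t,|y''|)$ that equals $1$ outside a small neighbourhood of $y^j$, winds $k_j$ times along the edge, and vanishes exactly on the sphere
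\[
S_j=\{t=0,\ |y''|=\varepsilon\}.
\]
Here $\varepsilon$ may be arbitrarily small. Then $a/\prod b_j$ has a continuous logarithm on $T$, which extends to $\R^d$ by Tietze's theorem. So, without changing $a$ on $T$, we may assume that $\{a=0\}=\bigcup S_j$.

\emph{Step 4: a third section over $S_j$.}
Let $z$ be the point of $C$ over $y^j$. Choose a basis $s',\psi'$ of the pencil with $s'(z)=0$. On the fibre, $s'=\ell s_1$, where $s_1$ and $\psi'$ are independent. The quotient of $V_{y^j}$ by these two is globally generated of odd degree $n-1$. So it has a summand $\OO(k)$ with $k$ odd and positive. A definite form of degree $k-1$ lifts to a section $w$ of $V_{y^j}(-1)$. Then $w,s_1,\psi'$ are independent at all real points of the fibre.

Work modulo $\psi'$ on the slice $\{t=0\}\times\PP^1(\R)$. This slice has dimension $d$, and $ds'$ is invertible at $z$. Since $d$ is even, the real vector space $V_z/\psi'(z)$ has a complex structure $J$ with $Js_1(z)=w(z)$. Choose a smooth family $\chi_j(y)\in\R^{1\times N}$ with
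\[
\chi_j(y^j)=\ell w,\qquad d\chi_j=J\,ds'\ \text{ at }z .
\]
The second condition holds along the fibre by the choice of $J$. In the other directions it can be met because $V$ is globally generated. Then $s'$ and $\chi_j$ are independent modulo $\psi'$ on a punctured neighbourhood of $z$ in the slice. They are also independent at all other real points of the fibre. By compactness, $s,\psi,\chi_j$ are independent at all real points over $S_j$, if $\varepsilon$ is small.

Let $\phi_j$ be cut-off functions, equal to $1$ on $S_j$, with disjoint compact supports over which this independence persists. Then
\[
a_1s+a_2\psi+\sum\phi_j\chi_j
\]
is a continuous section without real zeros.

\emph{Step 5: approximation.}
This section equals $s+\theta\psi+f$, where $f:\R^d\to\R^{1\times N}$ is continuous with compact support. By the growth estimate, its norm is at least $c\jap^{-\nu}$. By the Stone--Weierstrass theorem on the one-point compactification of $\R^d$, the map $\jap^\nu f$ is a uniform limit of maps $P/\jap^k$ with $P$ polynomial. For a close enough approximation, the polynomial section $\jap^{\nu+k}(s+\theta\psi)+P$ has no real zero.
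\end{proof}

The following example shows that the parity of $d$ is essential.

\begin{example}\label{ex:odd}
Let $n$ be even and $d$ odd. Write $|y|^2=\sum y_i^2$, and put
\[
c_0=1-2|y|^2,\qquad c=(1-|y|^2)\,y\in R^d .
\]
Consider the system with states $z_0,\dots,z_{n-2},x$, with the $d+1$ inputs $z_{n-1},u_1,\dots,u_d$, and with equations
\[
\sigma_tz_j=z_{j+1}\quad(0\leqslant j\leqslant n-2),\qquad\sigma_tx=c_0z_0+c\cdot u .
\]
It is reachable, since $c_0$ and $c$ have no common complex zero. We show that it does not reduce to $d$ inputs.

Suppose that $\sum_{j<n}p_jz_j+px+q\cdot u$ is a section without zeros. Put
\[
P(\lambda)=\sum_{j<n} p_j\lambda^j,\qquad h(\kappa)=c_0\kappa^n-\sum_{j<n}p_j(-p)^j\kappa^{n-1-j}.
\]
At a point $(y,\lambda:1)$, the kernel of $M$ is given by $z_j=\lambda^jz_0$ and $\lambda x=c_0z_0+c\cdot u$. On it, the section equals $P(\lambda)z_0+px+q\cdot u$.

We claim that $\Psi(y,\kappa)=(q-\kappa c,\ h(\kappa))$ has no zero on $\R^d\times\C$. At a zero with $\kappa\neq0$, the section would vanish at $\lambda=-p/\kappa$. At a zero with $\kappa=0$, we would have $q=0$ and $p_{n-1}p=0$. The section would then vanish at $\mu=0$ if $p_{n-1}=0$, and at a root of $P$ otherwise. This proves the claim. On the sphere $|y|=1$ we have $c=0$ and $h$ has a complex root, so $q\neq0$ there.

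It follows that $\Psi$ has degree zero on the boundary of the cylinder $\{|y|\leqslant1\}\times[-K,K]$. For large $K$, we compute this degree from the preimage of the ray $\{0\}\times(0,\infty)$. The side of the cylinder does not meet the preimage. On the ends $\kappa=\pm K$, the vector $q-\kappa c$ can vanish only near $y=0$ or near $|y|=1$. Since $n$ is even, $h$ is positive for $|y|\leqslant1/2$ and negative near $|y|=1$. The contribution of each end is therefore the degree of $q\mp Kc$ on $|y|\leqslant1/2$, which is $(\mp1)^d$. The two ends have opposite orientations. So the total degree is $\pm(1-(-1)^d)=\pm2$, a contradiction.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:dict}, every reachable pair reduces to $d+1$ inputs. Reductions can be composed. So, for the upper bounds, we may assume that $m=d+1$ and $Y\neq X$, and we need a section of $V$ without zeros.

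If $\F=\C$ or $n$ is odd, such a section is given by Lemma~\ref{lem:line} for $d=1$, and by Theorem~\ref{thm:zeros} for $d\geqslant2$. If $\F=\R$ and both $n$ and $d$ are even, it is given by Lemma~\ref{lem:even} and Theorem~\ref{thm:zeros}. Together with Example~\ref{ex:odd}, this proves (i) and (ii), and also (iii) for odd $d$.

For even $d$, take Example~\ref{ex:odd} in the variables $y_1,\dots,y_{d-1}$. It does not reduce to $d-1$ inputs over $R$, since such a reduction could be specialised at $y_d=0$. This proves (iii) for even $d$.
\end{proof}

\section{Conclusion}

We have found the exact form of Heymann's lemma for real reachable systems with $d$ space variables under local static feedback. All but $2\lceil d/2\rceil$ inputs can be eliminated, and this number cannot be lowered. For complex coefficients, or for an odd number of states, $d$ inputs suffice. The complex bound is sharp for $d=1$ and, by \cite{Tan}, for $d=2$; we do not know whether it is sharp for larger $d$. The upper bounds remain true if $G$ is not required to be left invertible, but the lower bound in Example~\ref{ex:odd} uses this requirement when $d\geqslant3$. Finally, our proofs give no bound on the spatial range of the feedback, and finding one would be the next step towards an algorithm.

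\begin{thebibliography}{99}\small
\bibitem{BP} A. Bharti and D. Pal, ``From 2D system to 1D system via restriction to a vertical strip: applications to time-controllability and zero-time-controllability,'' arXiv:2610.08415, 2026.
\bibitem{BV} M. Bisiacco and M. E. Valcher, ``Zero-time-controllability and dead-beat control of two-dimensional behaviors,'' \emph{SIAM J. Control Optim.}, vol. 51, 2013.
\bibitem{Hey} M. Heymann, ``Comments on `On pole assignment in multi-input controllable linear systems','' \emph{IEEE Trans. Automat. Control}, vol. 13, pp. 748--749, 1968.
\bibitem{BSSV} R. Bumby, E. D. Sontag, H. J. Sussmann and W. Vasconcelos, ``Remarks on the pole-shifting problem over rings,'' \emph{J. Pure Appl. Algebra}, vol. 20, pp. 113--127, 1981.
\bibitem{SS} W. Schmale and P. K. Sharma, ``Cyclizable matrix pairs over $\C[x]$ and a conjecture on Toeplitz pencils,'' \emph{Linear Algebra Appl.}, vol. 389, pp. 33--42, 2004.
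\bibitem{Sch} W. Schmale, ``Algebraic condition for the singularity of certain T\"oplitz pencils,'' arXiv:1706.07431, 2017.
\bibitem{BKS} J. Brewer, L. Klingler and W. Schmale, ``The dynamic feedback cyclization problem for principal ideal domains,'' \emph{J. Pure Appl. Algebra}, 1994.
\bibitem{Tan} A. Tannenbaum, ``Polynomial rings over arbitrary fields in two or more variables are not pole assignable,'' \emph{Systems Control Lett.}, vol. 2, pp. 222--224, 1982.
\bibitem{SW} M. Sch\"onlein and F. Wirth, ``Ensemble feedback methods for families of linear systems,'' arXiv:2606.22192, 2026.
\bibitem{Ser} J.-P. Serre, ``Modules projectifs et espaces fibr\'es \`a fibre vectorielle,'' \emph{S\'eminaire Dubreil--Pisot}, expos\'e 23, 1957/58.
\bibitem{MH} C. Martin and R. Hermann, ``Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants,'' \emph{SIAM J. Control Optim.}, vol. 16, pp. 743--755, 1978.
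\bibitem{Mur} M. P. Murthy, ``Zero cycles and projective modules,'' \emph{Ann. of Math.}, vol. 140, pp. 405--434, 1994.
\bibitem{BDM} S. M. Bhatwadekar, M. K. Das and S. Mandal, ``Projective modules over smooth real affine varieties,'' \emph{Invent. Math.}, vol. 166, pp. 151--184, 2006.
\bibitem{CX} J.-L. Colliot-Th\'el\`ene and F. Xu, ``Strong approximation for the total space of certain quadric fibrations,'' \emph{Acta Arith.}, vol. 157, pp. 169--199, 2013.
\bibitem{Lam} T. Y. Lam, \emph{Serre's Problem on Projective Modules}. Springer, 2006.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}

\end{document}
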